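\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=28mm]{geometry}

\newcommand{\g}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\QR}{\mathbb{Q}}
\renewcommand{\O}{\mathcal{O}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf On the exponent of switching linear regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lauer showed that a switching linear model with $n$ modes in dimension $d$ can be fitted optimally to $N$ points in general position by solving $\O(N^{2dn(n-1)})$ ordinary regressions. We lower this exponent to $nd$ for arbitrary data, and then ask whether $nd$ can be beaten. For the absolute loss, and for every piecewise-linear loss, it can: for all fixed $n\geq3$ and $d\geq2$, we give a deterministic exact algorithm with exponent $(1-c)nd$, where $c>0$ is an absolute constant. For the squared loss and any fixed $n\geq 2$, we prove that an algorithm running in time $d^{\O(d)}N^{\kappa nd}$ would solve Max-3-SAT on $V$ variables in time $2^{(\kappa+o(1))V}$. Among such running times, $\kappa=1$ is thus optimal under the Max-3-SAT hypothesis.
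\end{abstract}

\section{Introduction}
\label{sec:intro}

In switching regression, each data point is generated by one of several linear models, and both the models and the assignment of the points are unknown. The problem is central to hybrid system identification~\cite{Paoletti07}. It is NP-hard, but solvable in polynomial time once the dimension and the number of modes are fixed~\cite{Lauer16}. This note is about the degree of that polynomial.

Write $[n]=\{1,\dots,n\}$, let $\g e_a$ be the $a$th unit vector, and take logarithms in base 2. A loss is a nonnegative function $\ell$, computable in polynomial time, such that
\begin{equation}\label{eq:loss}
|z|\leq|z'|\ \Rightarrow\ \ell(z)\leq\ell(z').
\end{equation}
This covers the losses of~\cite{Lauer16}, in particular the squared loss $z^2$ and the absolute loss $|z|$.

\begin{problem}[Switching linear regression]\label{pb:min}
Given points $(\g x_i,y_i)\in\QR^d\times\QR$, $i\in[N]$, and a number of modes $n\in[2,N/d]$, compute vectors $\g w_1,\dots,\g w_n\in\QR^d$ and a classification $\g q\in[n]^N$ that minimize
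$$
\sum_{i=1}^N\ell(y_i-\g w_{q_i}^T\g x_i).
$$
\end{problem}

Bounds involving the symbol $L$ count bit operations on a random access machine. They refer to data written over a common denominator with integers of at most $L$ bits, where $L\geq\log N$.

The algorithm of Lauer~\cite{Lauer16} assumes general position and examines $\O(N^{2dn(n-1)})$ classifications. Later global methods use branch-and-bound~\cite{Lauer18} or a modified formulation with a tolerance~\cite{Berger22}. More is known for two neighboring problems. Inaba, Katoh and Imai~\cite{Inaba94} solve least-squares clustering with $n$ centers in $\O(N^{nd+1})$ operations, and Bentert et al.~\cite{Bentert26} fit $n$ hyperplanes under squared orthogonal distances in time $N^{\O(nd)}$. Both enumerate the cells of an arrangement in parameter space. On the negative side, fitting lines in the plane is W[1]-hard with respect to (wrt.) $n$~\cite{Bentert26}. For clustering with centers, Bai, Fomin and Xu~\cite{Bai26} show that an exponent $o(nd)$ would give a sublinear exponent for Clique. These reductions do not determine the leading constant of the exponent.

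The arrangement method gives the exponent $nd$ for Problem~\ref{pb:min}, as we record in Theorem~\ref{thm:general}. This already improves on~\cite{Lauer16}, but the argument is classical and we treat $nd$ as the benchmark. Our two main results concern the constant in front of $nd$. In Sect.~\ref{sec:hard}, we give a reduction from Max-3-SAT to the squared-loss problem that loses only a factor $1+o(1)$ in the exponent (Theorem~\ref{thm:hard}). In Sect.~\ref{sec:exact}, we obtain the exponent $(1-c)nd$ for piecewise-linear losses, unconditionally (Theorem~\ref{thm:fast}).

\section{Hardness of the exponent $nd$ for the squared loss}
\label{sec:hard}

We reduce from the following problem.

\begin{problem}[Max-3-SAT]\label{pb:sat}
Given a set of clauses with at most three literals each on $V$ Boolean variables, compute the largest number of clauses satisfied by an assignment $\g\xi\in\{0,1\}^V$.
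\end{problem}

The Max-3-SAT hypothesis states that there is no $\epsilon>0$ for which Problem~\ref{pb:sat} can be solved in time $\O(2^{(1-\epsilon)V})$; see, e.g.,~\cite{Lincoln18,Esmer24}.

\begin{theorem}\label{thm:hard}
Fix $n\geq2$, $\kappa>0$ and $\alpha<2$. Suppose that Problem~\ref{pb:min} with $n$ modes and the squared loss can be solved in time
$$
2^{\O(d^\alpha)}\,N^{\kappa nd+\O(1)}\,L^{\O(d)}.
$$
Then Problem~\ref{pb:sat} can be solved in time $2^{(\kappa+o(1))V}$. In particular, the Max-3-SAT hypothesis implies $\kappa\geq1$.
\end{theorem}

The value $\kappa=1$ is attained by Theorem~\ref{thm:general}. In the proof, almost all of the $nd$ parameters store about $\log N$ Boolean variables each. The few others belong to the first mode and are used to multiply three matrices that depend on the stored variables. Throughout this section, $n$ is fixed and $V$ is large.

The first step packs many bits into one integer and enumerates the possible values of a product. This idea comes from reductions to integer inner product problems~\cite{Williams18,Chen20,Saha26}.

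\begin{lemma}\label{lem:pack}
Let $s=\lceil\sqrt V/\log V\rceil$ and $g=\lceil V/s\rceil$. From an instance of Problem~\ref{pb:sat}, one can compute in polynomial time an integer $\Gamma=2^{o(V)}$ and matrices $\g A_1,\g A_2,\g A_3$ of sizes $g\times1$, $g\times g$, $1\times g$, whose entries are integer linear forms in $\g\xi$, with the following property. For every assignment, $\Phi(\g\xi)=\g A_3\g A_2\g A_1$ lies in $[-\Gamma,\Gamma]$, and the number of satisfied clauses can be computed in polynomial time from the integer $\Phi(\g\xi)$.
\end{lemma}
\begin{proof}
Since $\xi_a^2=\xi_a$, the number of satisfied clauses can be written as $t_0+\sum_{a,b,c}t_{abc}\xi_a\xi_b\xi_c$ with integer coefficients such that $B=3+2\sum|t_{abc}|$ is polynomial in $V$. Pad $\g\xi$ with zeros and view the indexes $b,c$ as pairs $(b_1,b_2),(c_1,c_2)$ in $[g]\times\{0,\dots,s-1\}$. Set
$$
(\g A_1)_{b_1}=\sum_{b_2'}\xi_{(b_1,b_2')}B^{b_2'},\qquad
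(\g A_3)_{c_1}=\sum_{c_2'}\xi_{(c_1,c_2')}B^{2sc_2'},
$$
$$
(\g A_2)_{c_1b_1}=\sum_{a,b_2,c_2}t_{abc}\,\xi_a\,B^{(s-1-b_2)+2s(s-1-c_2)}.
$$
A term of the product carries the power $B^{i+2sk}$, where $i=s-1+b_2'-b_2$ and $k=s-1+c_2'-c_2$ lie in $[0,2s-2]$. The total coefficient of each power is at most $\sum|t_{abc}|<B/2$ in absolute value. These coefficients are therefore the balanced base-$B$ digits of $\Phi(\g\xi)$. The digit with $i=k=s-1$ is $\sum t_{abc}\xi_a\xi_b\xi_c$. Take $\Gamma=B^{4s^2}=2^{\O(V/\log V)}$.
\end{proof}

It now suffices to decide, for each integer $\gamma\in[-\Gamma,\Gamma]$, whether $\gamma$ is \emph{attained}, that is, whether $\Phi(\g\xi)=\gamma$ for some assignment. Fix $\gamma$ and set
$$
D=\lceil\sqrt V\log^2V\rceil,\quad r=\lceil\log V\rceil,\quad \beta=\left\lceil\frac{V}{nDr}\right\rceil,\quad U=2^{r(\beta+1)},\quad C=2^{\beta+2}.
$$
Choose $Dr$ distinct primes $\pi_{ak}\in[2^\beta,2^{\beta+1}]$, $a\in[D]$, $k\in[r]$. They exist for large $V$ and can be found in time $2^{\O(\beta)}$. A tuple $\g v=(\g v_1,\dots,\g v_n)\in(\Z^D)^n$ encodes an assignment $\g\xi(\g v)$ as follows: concatenate the $\beta$ lowest bits of all the residues $v_{ja}\bmod\pi_{ak}$ and keep the first $V$ bits. By the Chinese remainder theorem, every assignment is encoded by a tuple with entries in $[0,U)$.

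By linearity, $\g A_k=\sum_{j=1}^n\g A_{kj}$, where $\g A_{kj}$ involves only the bits stored in $\g v_j$. Introduce real variables $\g\zeta_{1j},\g\zeta_{2j}\in\R^g$ and $\g\zeta_{3j}\in\R$ for $j\in[n]$, and collect them in $\g\zeta\in\R^m$, where $m=n(2g+1)$. With $\g Z_0=1$ and $\g Z_k=\sum_j\g\zeta_{kj}$, define
$$
G(\g v,\g\zeta)=\sum_{k=1}^3\sum_{j=1}^n\|\g\zeta_{kj}-\eta\g A_{kj}\g Z_{k-1}\|^2+(\g Z_3-\eta^3\gamma)^2 .
$$
Here $\eta\leq1$ is a power of $1/4$ such that the operator norms satisfy $\eta\|\g A_{kj}\|\leq1/n$ for all assignments. It will be decreased further below. We call a quantity \emph{moderate} if it has an explicit bound $2^{\poly(V)}$ that does not depend on $\eta$.

\begin{lemma}\label{lem:G}
If $\gamma$ is attained, then $G(\g v,\g\zeta)=0$ for some $\g v$ with entries in $[0,U)$ and some $\g\zeta$ with $\|\g\zeta\|\leq2$. Otherwise, $G\geq\eta^6/(3n+1)$ on $(\Z^D)^n\times\R^m$. Moreover,
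\begin{equation}\label{eq:terms}
G(\g v,\g\zeta)=\|\g\zeta\|^2+(\g Z_3-\eta^3\gamma)^2+\eta\sum_\tau f_\tau(\g c_\tau^T\g v_{j_\tau})X_\tau Y_\tau ,
\end{equation}
where the sum has $\poly(V)$ terms, each of $X_\tau,Y_\tau$ is either $1$ or an entry of $\g\zeta$, $\g c_\tau\in\Z^D$ satisfies $\|\g c_\tau\|_1\leq C$, and $f_\tau$ is a polynomial-time function on $\Z$ with moderate dyadic values.
\end{lemma}
\begin{proof}
Let $\g\rho_{kj}=\g\zeta_{kj}-\eta\g A_{kj}\g Z_{k-1}$. Then $\g Z_k=\eta\g A_k\g Z_{k-1}+\sum_j\g\rho_{kj}$, so that
$$
\g Z_3-\eta^3\gamma=\eta^3(\Phi-\gamma)+\sum_j\left(\g\rho_{3j}+\eta\g A_3\g\rho_{2j}+\eta^2\g A_3\g A_2\g\rho_{1j}\right).
$$
If $\Phi=\gamma$, solving $\g\rho_{kj}=\g0$ for $k=1,2,3$ in turn gives $G=0$ with $\|\g\zeta_{kj}\|\leq1/n$. In general, $\eta\|\g A_k\|\leq1$ and the Cauchy--Schwarz inequality give $\eta^6(\Phi-\gamma)^2\leq(3n+1)G$. The second claim follows because $\Phi-\gamma$ is an integer.

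For~\eqref{eq:terms}, expand $\|\g\rho_{kj}\|^2-\|\g\zeta_{kj}\|^2$ into monomials. Each is the product of $\eta$ or $\eta^2$, a moderate integer, a factor $XY$, and at most two bits stored in $\g v_j$. If these bits come from the same entry $v_{ja}$, take $\g c=\g e_a$. Otherwise, they come from $v_{ja}\bmod\pi$ and $v_{ja'}\bmod\pi'$ with $\pi\neq\pi'$. Both residues are determined by $\pi'v_{ja}+\pi v_{ja'}$, so we take $\g c=\pi'\g e_a+\pi\g e_{a'}$.
\end{proof}

We next replace the integer vectors $\g v_j$ by real vectors $\g u_1,\dots,\g u_n\in\R^D$, with the intended relations
\begin{equation}\label{eq:uv}
\g v_1=\g u_1+\g u_2,\qquad \g v_j=\g u_1-\g u_j\quad(j\geq2).
\end{equation}
Let $T$ be $(n-1)D$ plus the number of indexes $\tau$ in~\eqref{eq:terms}, and set
$$
M=2UC,\quad R=10TM^2,\quad I=\{-M,\dots,M\},\quad\Theta=\{-M+\tfrac12,-M+\tfrac32,\dots,M-\tfrac12\}.
$$
A \emph{comb} is specified by a mode $j\geq2$, a vector $\g c\in\Z^D$ with $\|\g c\|_1\leq C$, and affine functions $\psi_{\varepsilon\theta\sigma}(\g\zeta)$ for $\varepsilon,\sigma\in\{\pm1\}$ and $\theta\in\Theta$. With $p=\g c^T\g u_1$ and $p'=\g c^T\g u_j$, its cost is
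$$
K=8(R-M)(p^2+p'^2)+\sum_{\theta\in\Theta}\ \sum_{\varepsilon,\sigma,\sigma'\in\{\pm1\}}
\min\left\{(p-\theta-\sigma R+\sigma'\psi_{\varepsilon\theta\sigma})^2,\ (p'+\varepsilon\sigma R)^2\right\}.
$$
The next lemma shows that a comb pushes $p\pm p'$ toward $I$ without favoring any element of $I$, and that it selects quadratic terms in $\g\zeta$ according to the values of $p\pm p'$.

\begin{lemma}\label{lem:comb}
Let $h_{\varepsilon\theta}=p+\varepsilon p'-\theta$ and $\sign(0)=1$. If $|p|+|p'|\leq R$ and $|\psi_{\varepsilon\theta\sigma}|\leq\min\{1,|h_{\varepsilon\theta}|\}$ for all $\varepsilon,\theta,\sigma$, then
$$
K=K_0+4R\sum_\varepsilon\dist(p+\varepsilon p',I)^2+2\sum_{\varepsilon,\theta}\psi_{\varepsilon,\theta,\sign(h_{\varepsilon\theta})}^2,
$$
where $K_0=16MR^2-8RM^2+4\sum_\theta\theta^2$ is an integer in $[0,16MR^2]$.
\end{lemma}
\begin{proof}
Fix $\varepsilon,\theta$, and write $h=h_{\varepsilon\theta}$ and $\sigma_*=\sign(h)$. The first argument of the minimum minus the second is
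$$
(h+\sigma'\psi_{\varepsilon\theta\sigma})\,(p-\varepsilon p'-\theta+\sigma'\psi_{\varepsilon\theta\sigma}-2\sigma R).
$$
The first factor is zero or has the sign $\sigma_*$, and the second has the sign $-\sigma$. Hence the first argument attains the minimum for $\sigma=\sigma_*$, and the second for $\sigma=-\sigma_*$. The sum over $\sigma,\sigma'$ is
$$
2(p-\theta-\sigma_*R)^2+2\psi_{\varepsilon\theta\sigma_*}^2+2(\varepsilon p'-\sigma_*R)^2
=2(p-\theta)^2+2p'^2+4R^2-4R|h|+2\psi_{\varepsilon\theta\sigma_*}^2 .
$$
After summing over $\varepsilon,\theta$ and adding $8(R-M)(p^2+p'^2)$, the terms in $p\theta$ cancel and the quadratic part in $p,p'$ is $4R\sum_\varepsilon(p+\varepsilon p')^2$. We conclude with the identity
$$
\dist(z,I)^2=z^2+M^2-\sum_{\theta\in\Theta}|z-\theta|,
$$
whose two sides are continuous, vanish at $0$ and have the same derivative outside $\Theta$.
\end{proof}

We use $T$ combs. For each $j\geq2$ and $a\in[D]$, there is one with $\g c=\g e_a$ and all $\psi$ equal to zero. For each $\tau$, there is one with $\g c=\g c_\tau$. Following~\eqref{eq:uv}, its mode and its \emph{active sign} are $(j,\varepsilon_\tau)=(2,+1)$ if $j_\tau=1$, and $(j_\tau,-1)$ otherwise. Its functions are zero for $\varepsilon\neq\varepsilon_\tau$, and
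$$
\psi_{\varepsilon_\tau\theta\sigma}=\sqrt\eta\,\left(X_\tau+\sigma\Delta_\theta Y_\tau/8\right),\qquad\Delta_\theta=f_\tau(\theta+\tfrac12)-f_\tau(\theta-\tfrac12).
$$
For $z\in I$, telescoping gives $\frac12\sum_\theta\sign(z-\theta)\Delta_\theta=f_\tau(z)-\frac12(f_\tau(M)+f_\tau(-M))$. Therefore,
\begin{equation}\label{eq:table}
2\sum_\theta\psi^2_{\varepsilon_\tau,\theta,\sign(z-\theta)}=\eta f_\tau(z)X_\tau Y_\tau+\eta S_\tau(\g\zeta),
\end{equation}
where $S_\tau$ is a quadratic polynomial with moderate coefficients that does not depend on $z$. Define
$$
Q(\g\zeta)=1+\|\g\zeta\|^2+(\g Z_3-\eta^3\gamma)^2-\eta\sum_\tau S_\tau(\g\zeta),\qquad
F(\g u,\g\zeta)=Q(\g\zeta)+\sum_{\text{combs}}K,\qquad F_0=1+TK_0 .
$$
Let $\mathcal R$ be the region where $\|\g\zeta\|\leq R^2$ and $|p|+|p'|\leq R$ for every comb. Since all the coefficients involved are moderate, we can fix $\eta=4^{-\poly(V)}$ so small that:
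\begin{itemize}
\item[(i)] on $\mathcal R$, all $|\psi|$ are at most $1/4$, and replacing all $\psi$ by zero changes $\sum K$ by at most $1$;
\item[(ii)] $1+\frac34\|\g\zeta\|^2-\eta\sum_\tau S_\tau$, as a quadratic form in $(1,\g\zeta)$, has a diagonally dominant matrix with a positive diagonal. In particular, $Q\geq\|\g\zeta\|^2/4$.
\end{itemize}

\begin{proposition}\label{prop:gap}
If $\gamma$ is attained, then $F$ takes the value $F_0$. Otherwise, $F\geq F_0+\eta^6/(3n+1)$ everywhere.
\end{proposition}
\begin{proof}
Suppose that $\gamma$ is attained and take $\g v,\g\zeta$ from Lemma~\ref{lem:G}. Solve~\eqref{eq:uv} by $\g u_1=(\g v_1+\g v_2)/2$ and $\g u_j=\g u_1-\g v_j$ for $j\geq2$. All entries of these vectors lie in $(-U,U)$, and the vectors $\g u_1\pm\g u_j$ are integral. Every comb thus has $|p|+|p'|\leq M$ and $p\pm p'\in I$. Lemma~\ref{lem:comb}, \eqref{eq:table} and~\eqref{eq:terms} give $F=F_0+G(\g v,\g\zeta)=F_0$.

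Now suppose that $\gamma$ is not attained. We only need to consider points where $F\leq F_0+1\leq17TMR^2$. There, $8(R-M)\geq4R$ gives $(|p|+|p'|)^2\leq9TMR\leq R^2$ for every comb, and (ii) gives $\|\g\zeta\|^2\leq68TMR^2\leq R^4$. So the point lies in $\mathcal R$. By (i) and Lemma~\ref{lem:comb} applied with $\psi=0$,
$$
4R\sum_{\text{combs}}\sum_\varepsilon\dist(p+\varepsilon p',I)^2\leq F-TK_0+1\leq3 .
$$
Each distance is thus less than $1/(4C)$. In particular, all $|h_{\varepsilon\theta}|$ are at least $1/4$, and Lemma~\ref{lem:comb} also applies with the actual $\psi$.

The combs with $\g c=\g e_a$ show that the right-hand sides of~\eqref{eq:uv} are entrywise within $1/(4C)$ of integer vectors, which we call $\g v_1,\dots,\g v_n$. In the comb of $\tau$, the number $p+\varepsilon_\tau p'$ is within $1/4$ of both $I$ and the integer $z=\g c_\tau^T\g v_{j_\tau}$. Hence $z\in I$ and $\sign(h_{\varepsilon_\tau\theta})=\sign(z-\theta)$ for all $\theta$. By~\eqref{eq:table} and~\eqref{eq:terms}, $F\geq F_0+G(\g v,\g\zeta)$, and Lemma~\ref{lem:G} completes the proof.
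\end{proof}

It remains to turn $F$ into a data set. Let $\g z_1=(\g u_1,\g\zeta)$ and $\g z_j=(\g u_j,\g0)$ for $j\geq2$, all in $\R^{D+m}$. The form in (ii) is a nonnegative dyadic combination of terms $X^2$ and $(X\pm Y)^2$, with $X,Y$ entries of $(1,\g\zeta)$. A positive dyadic weight of $b$ bits is a sum of $\O(b)$ dyadic squares, since every power of two is a sum of one or two such squares. We can therefore write
\begin{equation}\label{eq:labelled}
F=\sum_{i=1}^{N'}\min_{j\in J_i}(\g a_i^T\g z_j+o_{ij})^2,\qquad\emptyset\neq J_i\subseteq[n],
\end{equation}
with $N'=M\poly(V)$ and dyadic data of $\poly(V)$ bits. By (ii) and the combs with $\g c=\g e_a$, we also have $F\geq\|\g z_j\|^2/4$ for all $j$.

\begin{lemma}\label{lem:data}
From~\eqref{eq:labelled}, one can build in time $M\poly(V)$ an instance of Problem~\ref{pb:min} with $d=D+m+n+1$, $N=M\poly(V)$ and $L=\poly(V)$, whose optimal squared error is at most $nF_0$ if and only if $\gamma$ is attained.
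\end{lemma}
\begin{proof}
Write $\g w_j=(\g z_j,\g\omega_j,w_{jd})\in\R^{D+m}\times\R^n\times\R$. Call a solution \emph{regular} if $w_{jd}=j$ and $\g\omega_j=\g e_j$ for all $j$, and the last $m$ entries of $\g z_j$ vanish for $j\geq2$. Let $E=nF_0\geq2$ and $\delta=\eta^6/(4n)$. Take an integer $\Omega>2E(1+\max_i\|\g a_i\|)$ and then a large integer $\Lambda$, specified below. The data points $(\g x,y)$ are:
\begin{itemize}
\item[(a)] $n$ copies of each term $i$, the $k$th being $((\g a_i,\g o_i^k,0),\,0)$, where $o^k_{ij}=o_{ij}$ for $j\in J_i$ and $o^k_{ij}=k\Omega$ otherwise;
\item[(b)] the points $\Lambda(\g e_d,\,j)$ for $j\in[n]$;
\item[(c)] for each regularity condition $w_{ja}=z^*$ with $a<d$, the points $\Lambda(\g e_a+k\g e_d,\,z^*+kj)$ for $k=0,\dots,n$.
\end{itemize}
A regular solution fits (b) and (c) exactly and has error at most $nF$. With Proposition~\ref{prop:gap}, this proves one direction.

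Conversely, take a solution with error at most $nF_0$, so that all residuals are at most $E$. Let $\nu=E/\Lambda$ and require $\nu<1/4$. By (b), the modes can be renumbered so that $|w_{jd}-j|\leq\nu$. Among the $n+1$ points (c) of a condition $w_{ja}=z^*$, two are assigned to the same mode $j'$. Subtracting their residuals gives $|w_{j'd}-j|\leq2\nu$. Hence $j'=j$ and $|w_{ja}-z^*|\leq(n+1)\nu$.

Make the solution regular by resetting all these entries. The residuals of (a) move by at most $(n+1)\nu\max\|\g x\|_1$, where the maximum is over the points (a). We choose $\Lambda$, with $\poly(V)$ bits, so that this is at most $\delta/(3EN')$. After assigning every point to a best mode, the error on (a) is at most $n(F_0+\delta)\leq2E$, and every residual is at most $E$.

Since $\Omega>2E$, a mode outside $J_i$ receives at most one copy of term $i$. So at least one of the $n$ copies is assigned within $J_i$. This gives $F\leq2E$, and hence $\|\g z_j\|\leq2E$ for all $j$. A mode outside $J_i$ then has a residual of at least $\Omega-2E\|\g a_i\|>E$ on every copy, and receives none. The error on (a) is therefore exactly $nF$. Thus $F\leq F_0+\delta$, and $\gamma$ is attained by Proposition~\ref{prop:gap}.
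\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We have $m=\O(\sqrt V\log V)=o(D)$, so that $d=(1+o(1))D$. Also,
$$
\log N=(r+1)\beta+\O(\log V)=(1+o(1))\frac{V}{nD}.
$$
It follows that $N^{\kappa nd+\O(1)}=2^{(\kappa+o(1))V}$. The factors $2^{\O(d^\alpha)}$ and $L^{\O(d)}$ and the construction time are all $2^{o(V)}$. Solving the instance of Lemma~\ref{lem:data} for each of the $2\Gamma+1=2^{o(V)}$ values of $\gamma$ lists all the attained values. By Lemma~\ref{lem:pack}, this solves Problem~\ref{pb:sat}.
\end{proof}

\begin{remark}
A subexponential algorithm for bounded-width satisfiability was announced in October 2026; see the discussion in~\cite{Bai26}. For this reason we do not use the exponential time hypothesis or its strong form. To our knowledge, that algorithm does not refute the Max-3-SAT hypothesis, whose instances can have $\Theta(V^3)$ clauses. The reduction itself is unconditional and is informative for every $\kappa<1$.
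\end{remark}

\begin{remark}\label{rem:prefactor}
The dimension in the reduction is $(\log N)^{1+o(1)}$. Theorem~\ref{thm:hard} covers prefactors such as $d^{\O(d)}$, but not arbitrary functions of $d$, and it gives no lower bound for a single fixed $d$. Its instances are not in general position.
\end{remark}

\section{Smaller exponents wrt. $N$}
\label{sec:exact}

We come to the upper bounds, which need no assumption on the position of the points. Unless stated otherwise, $n$, $d$ and $\ell$ are fixed. As in~\cite{Lauer16}, $T(N)\geq N$ denotes the cost of solving an ordinary regression problem with loss $\ell$ on at most $N$ points, when such a solver is available.

\begin{theorem}\label{thm:general}
For any loss satisfying~\eqref{eq:loss} with such a solver, Problem~\ref{pb:min} can be solved in $T(N)\O(N^{nd})$ operations. For the squared loss, it can be solved in time $\O(N^{nd})L^{\O(1)}$, and in time $N^{nd+\O(1)}L^{\O(1)}$ when only $n$ is fixed.
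\end{theorem}

\begin{theorem}\label{thm:fast}
Let $\ell$ be continuous and piecewise linear, with finitely many pieces and rational coefficients. For all fixed $n\geq3$ and $d\geq2$, Problem~\ref{pb:min} can be solved exactly by a deterministic algorithm in time
$$
\O\big(N^{(1-c)nd}\big)L^{\O(1)},\qquad c=1/20000 .
$$
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Points with $\g x_i=\g0$ can be assigned arbitrarily. For any other point, modes $j$ and $k$ have the same absolute residual exactly on the two hyperplanes
$$
(\g w_j-\g w_k)^T\g x_i=0,\qquad(\g w_j+\g w_k)^T\g x_i=2y_i
$$
of $\R^{nd}$. On each open cell of the arrangement of these at most $n^2N$ hyperplanes, the classification by smallest absolute residual is constant. By~\eqref{eq:loss}, this classification remains optimal on the closure of the cell. The closures cover $\R^{nd}$, so it suffices to solve $n$ regressions per cell. An arrangement of $\O(N)$ hyperplanes in $\R^{nd}$, simple or not, has $\O(N^{nd})$ faces and can be built in $\O(N^{nd})$ operations~\cite{Edelsbrunner86,Edelsbrunner93}.

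For the squared loss, the optimal error of a mode is obtained in $\O(1)$ operations from the sums of $\g x_i\g x_i^T$, $y_i\g x_i$ and $y_i^2$ over its points. Maintain these sums while walking along a spanning tree of the adjacency graph of the cells. Crossing a facet affects only the points that generate its hyperplane. Each point generates $\O(1)$ hyperplanes, each hyperplane carries $\O(N^{nd-1})$ facets, and each facet is crossed at most twice. This makes $\O(N^{nd})$ updates.

If $d$ is part of the input, the number of cells is at most $(\mathrm enN/d)^{nd}\leq\mathrm e^{n^2}N^{nd}$. Inserting the hyperplanes one at a time and testing sign vectors by linear programming lists the cells in polynomial time per cell.
\end{proof}

For Theorem~\ref{thm:fast}, we split the modes into three teams, as is done for cliques in~\cite{Nesetril85}. The error at a data point depends on all three teams. We will partition the possible choices of a team into groups so that, on most triples of groups, the error at each point depends on only two teams. Such a triple is a minimum-weight triangle problem. The other triples lie in a few much smaller subproblems, on which we recurse. Geometric partitions were combined with fast matrix products earlier, for shortest paths, by Chan~\cite{Chan10}.

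We need two known tools. Say that an affine function \emph{splits} a set if its sign, taken in $\{-1,0,1\}$, is not constant on that set.

\begin{proposition}[Consequence of the partition theorem of~\cite{Matousek92}]\label{prop:partition}
Fix an integer $e\geq2$ and $\delta>0$. Given a finite set $S\subset\QR^e$ with $\O(L)$-bit coordinates and $r\geq2$, one can partition $S$, in time $|S|\poly(L,\log r)$, into $\O(r^{e+\delta})$ groups of size $\O(1+|S|r^{\delta-e})$, such that the groups split by any one affine function have total size $\O(|S|r^{\delta-1})$.
\end{proposition}
\begin{proof}
For a constant $\rho$, the algorithm of~\cite{Matousek92} partitions $S$, with linearly many operations, into at most $\rho$ classes of size $\O(|S|/\rho)$. Each class lies in a relatively open simplex, and every hyperplane meets without containing only $\O(\rho^{1-1/e})$ of these simplices. The constants in the last two bounds depend only on $e$. The classes split by an affine function thus have total size $\O(\rho^{-1/e}|S|)$. Apply this recursively to the classes to depth $\lceil e\log_\rho r\rceil$, breaking any set of fewer than $2\rho$ points into singletons. A class can be split only if its parent is, so the bounds follow for a large enough $\rho$.
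\end{proof}

The second tool is the subcubic triangle algorithm of Alman and Vassilevska Williams~\cite{Alman26}, which rests on an identity of Sch\"onhage~\cite{Schonhage81}. We need a polynomial dependence on the length of the weights, so we give their argument in that form, with unoptimized constants.

\begin{proposition}[Adapted from~\cite{Alman26}]\label{prop:triangle}
Let $\epsilon_0=1/1200$. Given three $s\times s$ matrices $X,Y,Z$ of nonnegative $B$-bit integers, a triple minimizing $X_{ab}+Y_{ac}+Z_{bc}$ can be found deterministically in time $\O(s^{3-\epsilon_0})B^{\O(1)}$.
\end{proposition}
\begin{proof}
Assume that $s$ is large, let $m=\lfloor(\log s)/64\rfloor$, and let $\tilde\O$ hide factors polynomial in $B$ and $\log s$. We first show that, for $0/1$ matrices $P$ and $P'$ of sizes $s\times4^m$ and $4^m\times s$, any prescribed set $W$ of entries of $PP'$ can be computed in time
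\begin{equation}\label{eq:thin}
\tilde\O\big(2^{8m/9}|W|+2^{-m/9}s^2\big).
\end{equation}

Take variables $x_i,y_j$ for $i,j\in[3]$ and $u_{ij},v_{ij}$ for $i,j\in[2]$. Extend $u$ to a $3\times3$ matrix with zero third column and zero column sums. Extend $v$ to one with zero third row and zero row sums. Let $\varphi_{ij}=x_i+u_{ij}$, $\varphi'_{ij}=y_j+v_{ij}$, $\varphi_0=-\sum_i x_i$ and $\varphi_0'=\sum_j y_j$. Then
\begin{equation}\label{eq:schonhage}
\sum_{\pi\in[3]^2\cup\{0\}}\varphi_\pi\varphi'_\pi=\sum_{i,j\in[2]}u_{ij}v_{ij}.
\end{equation}
Let $H=\binom{19m}{m}$. Padding with zeros, cut the rows of $P$ into bands, each made of $\lfloor\sqrt H\rfloor$ blocks of $3^{18m}$ rows. Cut the columns of $P'$ in the same way. Since $H9^{18m}\leq10^{19m}\leq s$, there are $\O(s^2/(H9^{18m}))$ pairs of bands. Attach a distinct $m$-subset $J_{kl}$ of $[19m]$ to each pair $(k,l)$ of block numbers.

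Store a row band as a tensor indexed by the words of length $19m$ in the seven letters $x_i,u_{ij}$. For each $(k,l)$, write block $k$ on the words whose $u$-letters occupy exactly $J_{kl}$, with the $x$-letters giving the row and the $u$-letters the column. All other entries are zero. Store a column band likewise, using block $l$, with the $v$-letters giving the row and the $y$-letters the column. For every word $\g\pi$ of length $19m$ over $[3]^2\cup\{0\}$, evaluate $\bigotimes_t\varphi_{\pi_t}$ on each row band and $\bigotimes_t\varphi'_{\pi_t}$ on each column band. Applying one tensor factor at a time, this takes $\tilde\O(s10^{19m})$ time in total, which is within~\eqref{eq:thin}.

Fix a pair of bands and let $\lambda(\g\pi)$ be the product of its two values at $\g\pi$. In the product of blocks $k$ and $l$, the entry with row $(i_t)_{t\notin J_{kl}}$ and column $(j_t)_{t\notin J_{kl}}$ is the sum of $\lambda(\g\pi)$ over the words with $\pi_t=(i_t,j_t)$ for all $t\notin J_{kl}$. Indeed, by~\eqref{eq:schonhage}, summing over the positions in $J_{kl}$ retains only matching $u$- and $v$-letters there. Every stored word has exactly $m$ such letters, so only $x_{i_t}$ and $y_{j_t}$ contribute at the other positions.

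Call a word \emph{needed} if it occurs in the sum for an entry of $W$. Evaluate these sums by expanding their free positions from left to right, storing all partial sums. After position $t$, a partial sum has zeros only at positions up to $t$ and free positions only beyond $t$. Filling the free positions with zeros thus maps these partial sums injectively to needed words. So the time is $\tilde\O(1)$ per needed word. A needed word has $m-j$ zeros for some $j\geq0$. Those with $j\leq m/9$ number at most $\sum_{j\leq m/9}\binom mj9^j\leq2^{8m/9}$ per entry, by the entropy bound. For each larger $j$, the pair of bands has only $\binom{19m}{m-j}9^{18m+j}\leq2^{-j}H9^{18m}$ such words in all. Summing over the pairs of bands proves~\eqref{eq:thin}.

We now test whether some triple has a given weight, which we subtract from $Z$ to make the target zero. A nonzero weight has at most $B+3$ prime factors. Let $\mathcal P$ be the set of primes in $[2^{m-1},2^m]$, whose size is of order $2^m/m$. For each $p\in\mathcal P$, count the triples whose weight is divisible by $p$, using $p^2$ products of $0/1$ matrices. With Strassen's algorithm, this takes $\tilde\O(2^{3m}s^{2.81})=\tilde\O(s^{2.86})$ time overall. If every count exceeds $(B+3)s^3/|\mathcal P|$, a triple of weight zero exists. Otherwise, fix a prime $p$ with count $\tilde\O(2^{-m}s^3)$.

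Cut the range of $a$ into pieces of size $\lfloor2^{17m/18}\rfloor$. For a piece and a residue $\rho$, define matrices with inner index $(a,\sigma)$, where $a$ is in the piece and $\sigma$ is a residue, by
$$
P_{b,(a,\sigma)}=\mathbf 1_{X_{ab}\equiv\sigma},\qquad P'_{(a,\sigma),c}=\mathbf 1_{Y_{ac}\equiv-\sigma-\rho}\pmod p .
$$
The inner dimension is at most $4^m$. Compute $PP'$ on $W=\{(b,c):Z_{bc}\equiv\rho\}$. By~\eqref{eq:thin}, all residues together cost $\tilde\O(2^{8m/9}s^2)$ per piece. For each nonzero entry, scan the piece for a triple of weight zero. The number of nonzero entries is at most the count of $p$. Both the products and the scans thus take $\tilde\O(2^{-m/18}s^3)=\tilde\O(s^{3-1/1152})$ time.

Finally, let $\mu_k$ be the minimum weight after the $k$ lowest bits of all entries are deleted. Then $\mu_B=0$ and $\mu_k-2\mu_{k+1}\in\{0,1,2,3\}$, so $4B$ tests determine $\mu_0$. A minimizer is found by binary search on the three index ranges.
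\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
We write $\lesssim$ for an inequality up to a factor $\O(N^\delta)$, where $\delta>0$ can be made arbitrarily small. In running times, it also hides a factor $L^{\O(1)}$.

\emph{Reduction to a finite problem.} Consider the hyperplanes of $\R^d$ on which some residual $y_i-\g w^T\g x_i$ equals a breakpoint of $\ell$, together with the coordinate hyperplanes. Let $\mathcal C$ be the set of the $\O(N^d)$ vertices of this arrangement. The error of $\g w$ on any subset of the data is nonnegative and affine on each closed cell, and no cell contains a line. This error is therefore minimized on $\mathcal C$, and we may take all $\g w_j$ in $\mathcal C$.

Let $h=\lfloor n/3\rfloor$ and $e=hd\geq2$. Enumerate the $\O(N^{nd-3e})$ choices for the last $n-3h$ modes, and fix one of them. For $a\in\mathcal C^h\subset\QR^e$, let $f_i(a)$ be the smallest loss of point $i$ under the $h$ modes of $a$ and the fixed modes. We have to minimize
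\begin{equation}\label{eq:triple}
\sum_{i=1}^N\min\{f_i(a),f_i(b),f_i(c)\}
\end{equation}
over $a,b,c\in\mathcal C^h$. Let $\prec_i$ order $\mathcal C^h$ by the value of $f_i$, with ties broken lexicographically. Membership in an initial segment of $\prec_i$ is determined by the signs of $\O(1)$ affine functions on $\R^e$.

Every value of~\eqref{eq:triple} has a denominator of $\O(L)$ bits, so distinct values differ by at least $2^{-\O(L)}$. For a suitable $B=\O(L)$, it thus suffices to minimize~\eqref{eq:triple} with each $f_i(a)$ replaced by the integer $\lfloor2^Bf_i(a)\rfloor$. We do so, but keep the orders $\prec_i$, along which the new values are still nondecreasing.

\emph{The recursion.} Set $r=\lceil N^{2/3}\rceil$ and $l_*=\lfloor e/2\rfloor-1$. A call at depth $l\in\{0,\dots,l_*\}$ receives a set $S\subseteq\mathcal C^h$ and minimizes~\eqref{eq:triple} over $S^3$. With
$$
M=N^er^{-l},\qquad s=M/r^e,
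$$
we maintain $|S|\lesssim M$, starting from $S=\mathcal C^h$. Note that $s$ is of order $N^{(e-2l)/3}$, where $e-2l\geq2$.

By Proposition~\ref{prop:partition}, partition $S$ into $\lesssim r^e$ groups of size $\lesssim s$. The \emph{$i$-hull} of a group is the smallest interval of $(S,\prec_i)$ that contains it. For each $i$, cut $(S,\prec_i)$ into at most $r$ intervals of size at most $\lceil|S|/r\rceil$. Let $S_{ik}$ be the union of the groups whose $i$-hull meets the $k$th interval. Such a group either lies in that interval or is split by one of the $\O(1)$ affine functions that describe its two ends. Hence
\begin{equation}\label{eq:small}
|S_{ik}|\lesssim M/r .
\end{equation}
Groups whose $i$-hulls have a common element all lie in one set $S_{ik}$.

Consider an ordered triple of groups, not necessarily distinct, over which $a,b,c$ range. Call the index $i$ \emph{ternary} for this triple if the three $i$-hulls have a common element. If they do not, then two of them are disjoint, because they are intervals. The variable of the higher of these two can then be dropped from the $i$th minimum in~\eqref{eq:triple}. Call $i$ \emph{binary} if the two remaining hulls meet. Otherwise, a second variable can be dropped, and we call $i$ \emph{unary}. Accumulate all unary and binary terms in three matrices, so that their sum is $X_{ab}+Y_{ac}+Z_{bc}$.

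If the triple of groups has no ternary index, this sum is the whole objective, and we minimize it by Proposition~\ref{prop:triangle}, repeating elements to make the matrices square. Every other triple of groups lies in some $S_{ik}^3$. If $l<l_*$, we cover all of these by one recursive call on each $S_{ik}$, which is legitimate by~\eqref{eq:small}. If $l=l_*$, we evaluate~\eqref{eq:triple} at each of their elements, by reading the three matrices and adding the ternary terms. The best triple found is a minimizer over $S^3$.

\emph{Cost of a call.} The groups, the hulls and the sets $S_{ik}$ are computed in time $\lesssim NM$. There are $\lesssim r^{3e}=M^3/s^3$ triples of groups. Classifying the indexes and accumulating the unary terms thus takes time $\lesssim M^3N/s^2$. A pair of elements contributes a binary term of index $i$ only if it lies in some $S_{ik}^2$, and then it does so $\O(1)$ times for each choice of the third group. The binary terms therefore take time
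$$
\lesssim r^e\sum_{i,k}|S_{ik}|^2\lesssim M^3\frac{N}{rs}.
$$
Because $e-2l\geq2$, both $N/s^2$ and $N/(rs)$ are $\O(s^{-1/2})$. All these costs are dominated by the bound $\lesssim M^3s^{-\epsilon_0}$ for initializing the matrices and solving the triangle problems. At depth $l_*$, the direct evaluations add
$$
\lesssim\sum_{i,k}|S_{ik}|^3\lesssim M^3N/r^2\lesssim M^3N^{-1/3}.
$$

\emph{Total cost.} There are at most $(Nr)^l$ calls at depth $l$, and $(Nr)^lM^3\leq N^{3e-l/3}$. Apart from the direct evaluations, depth $l$ thus costs
$$
\lesssim N^{3e-l/3-\epsilon_0(e-2l)/3}\leq N^{3e-\epsilon_0e/3}.
$$
The direct evaluations cost $\lesssim N^{3e-(l_*+1)/3}\leq N^{3e-e/9}$. The depth is constant, so the factors $N^\delta$ accumulate only a bounded number of times. Including the choices of the fixed modes, the running time is $\lesssim N^{nd-e/3600}$. Since $e\geq nd/5$ for $n\geq3$, this exponent is at most $(1-1/18000)nd$, and the theorem follows for a small enough $\delta$.
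\end{proof}

\begin{remark}
The proof uses a set of $\O(N^d)$ candidates that contains an optimal model for every subset of the data. This step is not available for the squared loss, where the optimal model is a rational function of sums over all the points of the mode. The reduction of Sect.~\ref{sec:hard} uses precisely this dependence to multiply matrices.
\end{remark}

\section{Conclusions}
\label{sec:discuss}

The exponent $2dn(n-1)$ for switching linear regression can be replaced by $nd$ for all losses, with no general position assumption. For piecewise-linear losses with $n\geq3$ and $d\geq2$, it can be replaced by $(1-c)nd$. For the squared loss, such a saving with a prefactor $2^{\O(d^\alpha)}$, $\alpha<2$, would refute the Max-3-SAT hypothesis, whatever the fixed number of modes.

The constant $c$ is too small to matter in practice. We also did not track the dependence on $d$ of the constants in Theorem~\ref{thm:fast}, so the two main theorems are not a formal separation between the losses. It remains open whether the restriction on the prefactor in Remark~\ref{rem:prefactor} can be lifted, and whether Theorem~\ref{thm:fast} extends to two modes.

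\end{document}
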